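\documentclass[a4paper,10pt]{article}
\usepackage[left=35mm,right=35mm,top=33mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\te}{\tilde\epsilon}
\newcommand{\one}{\mathbf{1}}

\title{A Short Convergence Proof for Scaled Iterative\\ Refinement of Quadratic Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\paragraph{Abstract}
Scaled iterative refinement computes accurate solutions of quadratic programs (QPs) by repeated calls to an inaccurate solver. Weber, Sager, and Gleixner showed that its residuals decrease at a linear rate $\te$. Their main theorem asserts that, for strictly convex QPs, each step reduces the primal error by the factor $\te^{1/2}$. This assertion is false as printed. We prove a corrected version by a short argument and show that the corrections cannot be avoided.

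First, for every strictly convex QP and every solver that answers in a fixed floating-point format, a geometric series bounds the error after $k$ steps by $O(\te^{k})$. Second, for solvers with unrestricted output, two convexity estimates give $O(\te^{k/2})$ if the QP is strictly feasible or the multipliers stay bounded. This exponent is sharp. Third, if a QP has more than one feasible point but no strictly feasible one, then such a solver can drive the iterates to a wrong limit.

\section{Introduction}\label{sec:intro}

Solvers for quadratic programs (QPs) usually satisfy the Karush-Kuhn-Tucker (KKT) conditions only up to a fixed tolerance. Iterative refinement removes this limit without modifying the solver. It moves the origin to the current approximation, magnifies the problem, and asks the solver for a correction. The method was developed for linear programs (LPs) by Gleixner, Steffy, and Wolter~\cite{GSW}. The underlying transformation was extended to QPs in~\cite{Gleixner}, and the resulting algorithm was analyzed and implemented by Weber, Sager, and Gleixner~\cite{WSG}.

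After $k$ steps the primal and dual violations are at most $\te^k$, where $\te<1$ is determined by the solver tolerance and a scaling limit. The main theorem of~\cite{WSG}, Theorem~9, concerns the distance of the iterates $x_k$ from the solution $x^*$ of a strictly convex QP. Its proof estimates a dual error in the $Q^{-1}$-norm, solves a quadratic inequality for this error, and transfers the result to the primal variables. This leads to a bound of the form
\begin{equation}\label{eq:R}
 \|x_k-x^*\|\le C\,\te^{k/2}.
\end{equation}
Two consecutive bounds are then divided to obtain the printed statement
\begin{equation}\label{eq:Qlin}
 \|x_k-x^*\|\le \te^{1/2}\,\|x_{k-1}-x^*\|.
\end{equation}

The theorem cannot be proved in this form. A quotient of upper bounds need not bound the quotient, and \eqref{eq:Qlin} fails for a QP with two variables. Moreover, a term is lost in the derivation of \eqref{eq:R}. Under the accuracy assumption of~\cite{WSG} alone, the iterates need not converge to $x^*$ at all. We are not aware of an earlier correction or of another proof.

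We therefore prove linear convergence in the sense of \eqref{eq:R}, known as R-linear convergence. For solvers with output in a fixed floating-point format, which is the intended application, the proof covers every strictly convex QP and improves the factor from $\te^{1/2}$ to $\te$. Under the accuracy assumption alone, we obtain \eqref{eq:R} for exactly those QPs for which it is true. The argument needs no estimate of a dual error and takes no lemma of~\cite{WSG} for granted.

The ingredients are familiar. Summing the bounded corrections of a floating-point solver is an idea used for LPs by Gleixner and Steffy~\cite{GS}; the growth of solutions of refined LPs is studied in~\cite{GN}. Error bounds in terms of KKT violations go back to Mangasarian and Shiau~\cite{MS} for monotone complementarity problems and to Mangasarian and De~Leone~\cite{MD} for strongly convex programs. Our Lemma~\ref{le:accuracy} is of this type, and it rests on a standard two-sided estimate of the objective, as found for instance in~\cite[proof of Theorem~1]{HHY}. Restoring feasibility by a step towards a strictly feasible point is also classical~\cite{Robinson}. We use such a step to build a comparison point with the \emph{same equality residual} as $x_k$. The computed multiplier then drops out of the estimate.

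Section~\ref{sec:refine} introduces refined QPs. Section~\ref{sec:conv} states the algorithm and contains the whole convergence proof. Section~\ref{sec:limits} gives the counterexamples, and Section~\ref{sec:conclusion} concludes. Statements from~\cite{WSG} are numbered as in its arXiv version.

Throughout, $\|\cdot\|$ is the maximum norm or the matrix norm induced by it, $\one$ is the vector of ones, and $e_i$ is the $i$th unit vector. Vectors are compared componentwise.

\section{Quadratic Programs and Their Refinement}\label{sec:refine}

We first fix the problem class and the measures of accuracy. As in \cite[Lemma~8]{WSG}, strict convexity means that the Hessian is positive definite.

\begin{definition}[Strictly convex QP]
Let $Q\in\Q^{n\times n}$ be symmetric with smallest eigenvalue $\lambda>0$, and let $A\in\Q^{m\times n}$, $b\in\Q^m$, and $c,l\in\Q^n$. We study
\begin{equation}\label{P}\tag{$P$}
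 \min_x\ f(x)=\tfrac12x^TQx+c^Tx\quad\text{s.t.}\quad Ax=b,\quad x\ge l,
\end{equation}
which is assumed to be feasible. It is \emph{strictly feasible} if some feasible point satisfies $x>l$.
\end{definition}

The reduced cost, the infeasibility, and the complementarity residual of a pair $(x,y)$ are
\[
 z=Qx+c-A^Ty,\qquad
 \delta=\max\{\|Ax-b\|,\|(l-x)_+\|,\|(-z)_+\|\},\qquad
 s=z^T(x-l),
\]
where $v_+$ is the positive part of $v$. These symbols inherit the subscripts and superscripts of the pair. A \emph{KKT pair} is one with $\delta=s=0$. Rational KKT pairs exist, and the first component of every KKT pair is the unique solution $x^*$ of \eqref{P}. We fix one such pair $(x^*,y^*)$.

\begin{definition}[Refined QP]
The refinement of \eqref{P} at $(x,y)$ with scaling factor $\Delta>0$ is
\begin{equation}\label{PD}\tag{$P^\Delta$}
 \min_{\bar x}\ \tfrac12\bar x^TQ\bar x+\Delta z^T\bar x\quad\text{s.t.}\quad
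 A\bar x=\Delta(b-Ax),\quad \bar x\ge\Delta(l-x).
\end{equation}
\end{definition}

Let a pair $(\bar x,\bar y)$ have residuals $\bar\delta$ and $\bar s$ in \eqref{PD}, and put $(x',y')=(x,y)+(\bar x,\bar y)/\Delta$. Substitution gives
\begin{align*}
 A\bar x-\Delta(b-Ax)&=\Delta(Ax'-b),\\
 \bar x-\Delta(l-x)&=\Delta(x'-l),\\
 Q\bar x+\Delta z-A^T\bar y&=\Delta z'.
\end{align*}
Hence the residuals of $(x',y')$ in \eqref{P} obey the scaling rule of~\cite[Theorem~5.2]{Gleixner},
\begin{equation}\label{eq:scale}
 \bar\delta=\Delta\,\delta',\qquad \bar s=\Delta^2s'.
\end{equation}

\section{Convergence of Iterative Refinement}\label{sec:conv}

Algorithm~\ref{alg} is the method of~\cite{WSG} without its stopping test, which only truncates the sequence of iterates. The call with $k=0$ is the initial solve of \eqref{P} itself. All operations outside the solver are exact, and $1/0=\infty$.

\begin{algorithm}[ht]
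\caption{Iterative QP refinement~\cite{WSG}}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} \eqref{P} and a rational scaling limit $\alpha>1$
\State $(x_0,y_0)\gets(0,0)$, \ $\Delta_0\gets1$
\For{$k=0,1,2,\dots$}
\State $(\bar x,\bar y)\gets$ solver's answer for the refinement at $(x_k,y_k)$ with factor $\Delta_k$
\State $(x_{k+1},y_{k+1})\gets(x_k,y_k)+(\bar x,\bar y)/\Delta_k$
\State $\Delta_{k+1}\gets\min\{1/\delta_{k+1},\,\alpha\Delta_k\}$
\EndFor
\end{algorithmic}
\end{algorithm}

The requirement on the solver is \cite[Assumption~5]{WSG}. Rounding of the input is regarded as part of the solver.

\begin{assumption}[Solver accuracy]\label{ass}
There are $\epsilon\in[0,1)$ and $\sigma\ge0$ such that every answer has residuals $\bar\delta\le\epsilon$ and $|\bar s|\le\sigma$ in the exact refined QP.
\end{assumption}

We call a sequence generated under this assumption a \emph{run}, and we set $\te=\max\{\epsilon,1/\alpha\}$. The first lemma recovers the residual estimates of \cite[Lemma~6]{WSG}.

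\begin{lemma}[Residual convergence]\label{le:residual}
Every run satisfies, for $k\ge1$,
\[
 \Delta_k\ge\te^{-k},\qquad \delta_k\le\te^k,\qquad |s_k|\le\sigma\te^{2(k-1)}.
\]
\end{lemma}
\begin{proof}
By \eqref{eq:scale}, $\delta_k\le\epsilon/\Delta_{k-1}$ and $|s_k|\le\sigma/\Delta_{k-1}^2$. The first inequality and Line~6 give $\Delta_k\ge\Delta_{k-1}/\te$. Since $\Delta_0=1$, all three claims follow.
\end{proof}

To pass from residuals to errors, we compare an approximate solution with a point $u$ that is still at our disposal.

\begin{lemma}[Primal accuracy]\label{le:accuracy}
For every pair $(x,y)$ and every $u\ge l$,
\begin{equation}\label{eq:key}
 \tfrac\lambda2\|x-x^*\|^2\le f(u)-f(x^*)+y^TA(x-u)+s
 +\delta\bigl(\|u-l\|_1+\|y^*\|_1+\|z^*\|_1\bigr).
\end{equation}
\end{lemma}
\begin{proof}
We have $\nabla f(x)=A^Ty+z$ and $z\ge-\delta\one$, so convexity gives
\[
 f(x)-f(u)\le y^TA(x-u)+s-z^T(u-l)\le y^TA(x-u)+s+\delta\|u-l\|_1.
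\]
Expanding $f$ at $x^*$ and using $z^*\ge0$ and $s^*=0$ gives
\begin{align*}
 f(x)-f(x^*)&=\tfrac12(x-x^*)^TQ(x-x^*)+y^{*T}(Ax-b)+z^{*T}(x-l)\\
 &\ge\tfrac\lambda2\|x-x^*\|^2-\delta\bigl(\|y^*\|_1+\|z^*\|_1\bigr).
\end{align*}
Eliminating $f(x)$ proves \eqref{eq:key}.
\end{proof}

\begin{theorem}[Rate of convergence]\label{th:rate}
Consider a run of Algorithm~\ref{alg} on \eqref{P}.
\begin{enumerate}
\item[(a)] If all answers of the solver have norm at most $M$, then
\[
 \|x_k-x^*\|\le\frac{M}{1-\te}\,\te^{k}\qquad(k\ge1).
\]
Such an $M$ exists whenever the answers belong to a fixed floating-point format.
\item[(b)] If \eqref{P} is strictly feasible or the sequence $(y_k)$ is bounded, then there is a constant $C$ with
\[
 \|x_k-x^*\|\le C\,\te^{k/2}\qquad(k\ge1).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Step $k$ has length at most $M/\Delta_k\le M\te^k$. Hence $(x_k,y_k)$ converges, and its distance from the limit is at most $M\te^k/(1-\te)$. By Lemma~\ref{le:residual} and continuity, the limit is a KKT pair.

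(b) Put $t=\te^k$, so that $\delta_k\le t$ and $s_k\le\sigma t/\te$. It suffices to choose $u\ge l$ for which the right-hand side of \eqref{eq:key} at $(x_k,y_k)$ is $O(t)$. If $(y_k)$ is bounded, then $u=x^*$ works, because $y_k^TA(x_k-x^*)\le t\|y_k\|_1$.

Now let $x^\circ\ge l+\rho\one$ be feasible with $\rho>0$. The vector $Ax_k-b$ lies in the range of $A$. With the pseudoinverse $A^+$, the vector $p=A^+(Ax_k-b)$ therefore satisfies $Ap=Ax_k-b$ and $\|p\|\le\theta\rho$, where $\theta=t\|A^+\|/\rho$. As soon as $\theta\le1$, the point
\[
 u=(1-\theta)x^*+\theta x^\circ+p
\]
satisfies
\[
 u\ge l,\qquad Au=Ax_k,\qquad \|u-x^*\|\le\theta\bigl(\|x^\circ-x^*\|+\rho\bigr)=O(t).
\]
Thus the term containing $y_k$ vanishes, $f(u)-f(x^*)=O(t)$, and $\|u-l\|_1$ is bounded. Enlarging $C$ covers the finitely many indices with $\theta>1$.
\end{proof}

In the strictly feasible case, the constant obtained for the indices with $\te^k\|A^+\|\le\rho$ depends only on \eqref{P}, $\sigma$, and $\te$, and not on the run. The dual error considered in \cite[Lemma~8]{WSG} needs no separate treatment, since $A^T(y_k-y^*)+z_k-z^*=Q(x_k-x^*)$.

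\section{Counterexamples and Sharpness}\label{sec:limits}

This section is not needed for Theorem~\ref{th:rate}. It shows that the departures from \cite[Theorem~9]{WSG} are necessary. Any rational sequence $(x_k,y_k)_{k\ge1}$ with
\begin{equation}\label{eq:run}
 \delta_k\le\epsilon\,\alpha^{1-k},\qquad s_k=0
\end{equation}
is a run, for every $\sigma\ge0$. Indeed, let the solver answer $\Delta_k(x_{k+1}-x_k,\,y_{k+1}-y_k)$ in step $k$. Since $\Delta_k\le\alpha^k$, Assumption~\ref{ass} follows from \eqref{eq:scale}.

In the three examples we take $x=(\xi,\eta)$, $l=0$, $\epsilon=1/4$, and $\alpha=4$, and we write $t=\te^k=4^{-k}$. Then \eqref{eq:run} asks for $\delta_k\le t$ and $s_k=0$, and it implies $\Delta_k=4^k$. In each case $x^*=0$ and $\delta_k>0$. A stopping test with small tolerances therefore leaves arbitrarily long initial segments intact.

\begin{example}[No stepwise contraction]\label{ex:step}
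Minimize $\frac12(\xi^2+\eta^2)$ subject to $\xi-\eta=0$ and $x\ge0$. Set
\[
\begin{array}{llll}
 x_k=(0,0), & y_k=t, & z_k=(-t,t) & \text{for odd }k,\\[2pt]
 x_k=(t/2,-t/2), & y_k=t/2, & z_k=(0,0) & \text{for even }k.
\end{array}
\]
Then $\delta_k=t$ and $s_k=0$. For even $k$ we have $x_{k-1}=x^*\ne x_k$. Hence \eqref{eq:Qlin} fails infinitely often, and it still fails if $\te^{1/2}$ is replaced by any other factor. The QP is strictly feasible, and the only answers $(\bar x;\bar y)$ of the solver are
\[
 (0,0;\tfrac14),\qquad(\tfrac18,-\tfrac18;-\tfrac78),\qquad(-\tfrac12,\tfrac12;-\tfrac14).
\]
These are double-precision numbers, so all hypotheses of Theorem~\ref{th:rate} hold at once.
\end{example}

\begin{example}[The exponent in part (b) is sharp]\label{ex:sharp}
Minimize $\frac12(\xi^2+\eta^2)+\xi$ subject to $x\ge0$, with $A=0$ and $b=0$. Set
\[
 x_k=\frac{(-t,\sqrt t\,)}{1+t},\qquad y_k=0,\qquad z_k=\frac{(1,\sqrt t\,)}{1+t}.
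\]
These vectors are rational, $\delta_k=t/(1+t)$, and $s_k=0$. The QP is strictly feasible and $(y_k)$ is bounded, yet $\|x_k-x^*\|\ge\frac12\te^{k/2}$.
\end{example}

\begin{example}[A wrong limit]\label{ex:wrong}
Minimize $\frac12(\xi^2+\eta^2)$ subject to $\xi=0$ and $x\ge0$. Set
\[
 x_k=(-t,1),\qquad y_k=-t-1/t,\qquad z_k=(1/t,1).
\]
Again $\delta_k=t$ and $s_k=0$, but $x_k\to(0,1)\ne x^*$. The two products in $s_k$ are $-1$ and $1$, and Assumption~\ref{ass} controls only their sum.

This also refutes \cite[Lemma~8]{WSG}, which would give $\|x_k-x^*\|_2\le t$. The proof of that lemma omits the term $-(z_k-z^*)^TA^+(Ax_k-b)$ in the display following its equation~(9). Here this term equals $1$.
\end{example}

The last example is typical of QPs that are not strictly feasible.

\begin{proposition}[Exact range of validity]\label{pr:range}
Fix $\epsilon\in(0,1)$, $\sigma\ge0$, and a rational $\alpha>1$. The following are equivalent.
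\begin{enumerate}
\item[(i)] \eqref{P} is strictly feasible or has only one feasible point.
\item[(ii)] Every run satisfies \eqref{eq:R} for some $C$.
\item[(iii)] Every run satisfies $x_k\to x^*$.
\end{enumerate}
\end{proposition}
\begin{proof}
Assume (i). The strictly feasible case of (ii) is Theorem~\ref{th:rate}(b). For the other case we use Hoffman's bound~\cite{Hoffman}: the distance of a point from the solution set of a fixed, consistent, finite system of linear equations and inequalities is at most a constant times its largest violation. If this set is $\{x^*\}$, we get $\|x_k-x^*\|=O(\delta_k)=O(\te^k)$. Clearly (ii) implies (iii).

Suppose that (i) fails. We first find a pair that is primal and dual feasible but not optimal. Take a feasible $a\ne x^*$. We may assume that $e_i^T(a-x^*)>0$ for some $i$, since otherwise $2x^*-a$ is feasible and can replace $a$. Change $c$ to $c-Ne_i$, with an integer $N>0$ so large that $a$ becomes better than $x^*$. A rational KKT pair $(x',y')$ of the changed QP has $x'\ne x^*$. In the original QP it satisfies $z'\ge Ne_i\ge0$, so $\delta'=0$ and $s'\ge0$. As it is not a KKT pair of \eqref{P}, we have $s'>0$.

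Next we cancel this residual. There is an index $j$ with $e_j^T(x-l)=0$ for all feasible $x$, since otherwise an average of feasible points would be strictly feasible. LP duality, applied to the maximization of $e_j^T(x-l)$, yields a rational $w$ such that $v=A^Tw$ satisfies $v\ge e_j$ and $v^T(x'-l)=w^T(b-Al)=0$. For $\tau,\mu>0$, the pair $(x'-\tau e_j,\,y'-\mu w)$ has $z=z'-\tau Qe_j+\mu v$, and therefore
\[
 \delta\le\tau\max\{1,\|Ae_j\|,\|Qe_j\|\},\qquad
 s=(z'-\tau Qe_j)^T(x'-l-\tau e_j)-\mu\tau\,e_j^Tv.
\]
The first term of $s$ tends to $s'>0$ as $\tau\to0$. Thus, for each small rational $\tau>0$, some rational $\mu>0$ makes $s=0$. Taking $\tau=\beta\alpha^{1-k}$ with a sufficiently small rational $\beta>0$ gives a sequence that satisfies \eqref{eq:run}. It is a run with $x_k\to x'\ne x^*$, so (iii) fails.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Linear convergence of the primal iterates follows from a geometric series when the solver's answers are bounded, and from the comparison inequality \eqref{eq:key} when the QP is strictly feasible or the multipliers are bounded. The convergence is R-linear, and no stepwise contraction holds in general. Proposition~\ref{pr:range} identifies all strictly convex QPs for which the accuracy assumption alone suffices.

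The counterexamples concern the abstract algorithm and its solver model. They do not affect the residual guarantee of~\cite{WSG} or the exact solutions verified there in rational arithmetic. For a floating-point solver that meets Assumption~\ref{ass}, the error is bounded at the same linear rate $\te$ as the infeasibility.

\end{document}
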